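# The Size of Branching Trees for the Combinatorial Integral Approximation Problem with a Switching Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *combinatorial integral approximation problem* (CIAP) asks for a binary control whose integrals stay close to those of a given relaxed control. Under a limit $\sigma$ on the total number of switches, it is commonly solved by a branch and bound method that branches forward in time. We ask how much a different branching order can gain. We fix $\sigma$ and the number of modes, consider equidistant grids with $n$ steps, and bound each node by the Lagrangian relaxation that retains the switching limit.

In the worst case, forward branching needs $\Theta(n^\sigma)$ leaves, even with a fixed tolerance. The smallest tree that proves optimality by branching on control variables has worst-case size $\Theta(n^{\sigma-1})$. For such trees a tolerance roughly halves the exponent. Every fixed relative tolerance in $(0,1)$ leads to $\Theta(n^{\lfloor\sigma/2\rfloor})$ leaves. An absolute tolerance of one time step leads to $O(n^{\sigma/2})$ leaves, which is tight for even $\sigma$. The same construction solves the problem exactly with $O(n^{\sigma/2}\log n)$ network flow computations. With a fixed positive relative tolerance and branching on sums of variables, the tree size is bounded independently of $n$.

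**Keywords:** optimal control, integer programming, branch and bound, Lagrangian relaxation, switching constraints

## 1 Introduction

A standard approach to mixed-integer optimal control first solves a relaxed problem and then rounds its solution. The resulting error in the differential states is controlled by the largest integrated difference between the relaxed and the rounded control [10]. Minimizing this difference under combinatorial constraints is the CIAP [11]. A typical constraint is an upper bound $\sigma$ on the number of switches.

Sager, Jung and Kirches [11] solve the CIAP by a branch and bound method that fixes the time steps in chronological order; see [4] for an implementation. Jung, Reinelt and Sager [9] justify this order through the Lagrangian relaxation. Without combinatorial constraints, a time interval in the interior of the horizon enters the bound with a prefactor $\frac12$, whereas an initial interval enters in full. For a switching limit they note that the true Lagrangian bound can be stronger than the one their algorithm uses, and they bound the number of feasible controls by $O(n^\sigma)$ [9, Section 7.2].

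This raises the question that we study. *If the true Lagrangian bound is available and the branching order is free, how small can the tree be?*

The table lists the worst-case orders of growth that we prove for $n$ equidistant steps, a fixed number $m\ge2$ of modes and a fixed $\sigma\ge1$. Tolerances are fixed, and absolute tolerances $\gamma$ are measured in time steps. SOS1 branching selects the mode of a step, and variable branching fixes a single binary variable.

| Tolerance | Forward in time | Best SOS1 branching | Best variable branching |
|---|---|---|---|
| none, or $\gamma<\frac12$ | $n^\sigma$ | $n^{\sigma-1}$ | $n^{\sigma-1}$ |
| $\gamma\ge\frac12$, $m=2$ | $n^\sigma$ | $n^{\lfloor\sigma/2\rfloor}$ | $n^{\lfloor\sigma/2\rfloor}$ |
| $\gamma\ge1$, $m\ge3$ | $n^\sigma$ | $n^{\sigma-1}$ if $m\ge5$ | between $n^{\lfloor\sigma/2\rfloor}$ and $n^{\sigma/2}$ |
| relative, $0<\varepsilon<1$ | $n^\sigma$ | $n^{\lfloor\sigma/2\rfloor}$ | $n^{\lfloor\sigma/2\rfloor}$ |

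The bound $O(n^{\sigma/2})$ is the main result. The optimal value may be of the order of $n$ steps, so a tolerance of one step can be a vanishing fraction of it.

The closest work on branching under switching limits is due to Buchheim, Grütering and Meyer [3], who treat parabolic control problems. They prove that convex hull bounds converge when the fixed time points become dense, and we use their basic estimate in (2) below. On equidistant grids the CIAP can also be treated without branching. Matching algorithms apply if there is no switching limit [2]. Shortest path methods handle switches [1], but their state space grows with an exponent that depends on $m$. The exponent of our exact algorithm does not. Sager and Zeile [12] analyze a greedy rounding under switching limits, which we turn into a branching rule for two modes.

Lower bounds on tree sizes go back to Jeroslow [8]. We use the familiar argument that two integer points cannot share a leaf if a suitable midpoint is too good; compare [5, 6]. We are not aware of earlier tight bounds for the CIAP.

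Section 2 introduces the problem, the bound and the trees. Section 3 contains the results and their proofs. Section 4 discusses them and lists the cases that remain open.

## 2 Problem formulation

We state the CIAP in Section 2.1 and describe the branch and bound model in Section 2.2.

### 2.1 The CIAP with a switching limit

Let $0=t_0<\dots<t_n$ be a time grid with steps $j=0,\dots,n-1$, and let there be $m\ge2$ modes. These numbers are called $n_t$ and $n_\omega$ in [9]. The one-dimensional case of [9] corresponds to $m=2$.

A *relaxed control* is a matrix $y\in[0,1]^{m\times n}$ that satisfies the SOS1 constraint $\sum_k y_{k,j}=1$ for all $j$. We identify it with a step function and denote integrals by capital letters, $Y_k(t)=\int_0^t y_k$. A *binary control* is a relaxed control with entries in $\{0,1\}$. A *switch* is a change of its active mode, and a *run* is a maximal interval without a switch.

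Let $\Omega$ be the set of binary controls with at most $\sigma\ge1$ switches. For a given relaxed control $q$ we put
$$e_k(y,t):=Y_k(t)-Q_k(t),\qquad \|y-q\|:=\max_{k,t}|e_k(y,t)|.$$
The maximum is attained at a grid point. The problem is
$$\eta^*:=\min_{p\in\Omega}\|p-q\|. \tag{CIAP}$$

Unless stated otherwise, the grid is equidistant with $t_j=j$. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $m$, $\sigma$ and the tolerance, but not on $n$ or $q$.

The following rounding property is known; compare [2] and, for two modes, Sum Up Rounding [10].

**Lemma 1.** *Prescribe a set of allowed modes for every step, and integer lower and upper bounds on all $Y_k(t)$, $t=1,\dots,n$. If a relaxed control meets these requirements, then so does a binary control, and one network flow computation decides whether this is the case.*

*In particular, for every relaxed control $y$ there is a binary control $r$ that vanishes wherever $y$ does and satisfies $\|r-y\|<1$. For $m=2$ one can achieve $\|r-y\|\le\frac12$.*

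*Proof.* Let step $j$ supply one unit of flow, which it may send to a node $(k,j)$ if mode $k$ is allowed. The arc from $(k,j)$ to $(k,j+1)$, or to a common sink if $j=n-1$, carries $Y_k(j+1)$ and receives the prescribed bounds. The first claim is the integrality of network flows.

For the second claim, allow the modes in the support of $y$ and use the bounds $\lfloor Y_k(t)\rfloor$ and $\lceil Y_k(t)\rceil$. For $m=2$, define $r$ by $R_1(t)=\lfloor Y_1(t)+\frac12\rfloor$ at the grid points. □

The control $r$ may have more than $\sigma$ switches.

### 2.2 Lagrangian bounds and branching trees

A node $v$ fixes some of the variables $p_{k,j}$. Let $\Omega(v)$ be the set of members of $\Omega$ that respect these fixings. As in [9], we penalize the approximation inequalities and keep all other constraints in the inner problem:
$$z(v):=\max_{\substack{\lambda,\mu\ge0\\ \sum_{k,i}(\lambda_{k,i}+\mu_{k,i})=1}}\ \min_{p\in\Omega(v)}\ \sum_{k,i}(\lambda_{k,i}-\mu_{k,i})\,e_k(p,t_i).$$
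The inner minimum does not change if $\Omega(v)$ is replaced by its convex hull. The minimax theorem therefore gives the usual primal description [7],
$$z(v)=\min\{\|y-q\| : y\in\operatorname{conv}\Omega(v)\}, \tag{1}$$
with $z(v)=\infty$ if $\Omega(v)$ is empty.

The members of $\Omega(v)$ are the paths in an acyclic network whose nodes record the step, the mode and the number of switches used. Hence (1) is a linear program of polynomial size. It dominates both the canonical LP bound and the bound used by the algorithm of [9, 11], so our lower bounds apply to these as well.

**Definition 2.** A *variable branching* creates two children, with $p_{k,j}=0$ and $p_{k,j}=1$. An *SOS1 branching* creates $m$ children, one for each mode in a step $j$. A *forward tree* applies SOS1 branching to step $j$ at depth $j$. The *size* of a tree is its number of leaves.

A tree *certifies* $\theta$ if $z(v)\ge\theta$ for all leaves $v$. A *relative tolerance* $\varepsilon\in[0,1)$ means $\theta=(1-\varepsilon)\eta^*$, and an *absolute tolerance* $\gamma\ge0$ means $\theta=\eta^*-\gamma$. The *worst-case size* of a class of trees is the maximum over $q$ of the smallest size of a certifying tree in the class.

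A branch and bound run that terminates with a given tolerance produces a certifying tree, whatever its search strategy and primal heuristics. In constructing small trees we may use the value $\eta^*$. The algorithm in Corollary 13 does not need it.

An SOS1 branching can be replaced by $m-1$ variable branchings without changing the size. Thus lower bounds for variable branching also hold for SOS1 branching. For $m=2$ the two notions coincide.

We sometimes describe a tree by a deterministic procedure that asks for the values of variables of an unknown $p\in\Omega$. The sequence of questions and answers is the *record* of $p$. Omitting all questions whose answer is already implied gives a variable branching tree with one leaf per record.

## 3 Analysis of the branching trees

We begin with the forward order and then turn to arbitrary orders. Absolute tolerances are treated in Section 3.3 for two modes and in Section 3.4 for any number of modes. Section 3.5 considers a more general kind of branching.

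### 3.1 Branching forward in time

The true Lagrangian bound does not lower the exponent of the forward order.

**Proposition 3.** *For every fixed relative or absolute tolerance, the worst-case size of forward trees is $\Theta(n^\sigma)$.*

*Proof.* A node whose fixed part contains $\sigma$ switches has only one feasible completion and needs no branching. There are $O(n^\sigma)$ initial segments with fewer switches, which gives the upper bound.

For the lower bound, let $q_1=q_2=\frac12$ in all steps. Every $p\in\Omega$ has a run of length at least $n/(\sigma+1)$, on which $e_2$ has slope $\frac12$ or $-\frac12$. Hence $n/(4\sigma+4)\le\eta^*\le n/2$, and $\theta$ is of order $n$.

Consider a node of depth $d<2\theta$ whose fixed part uses only modes 1 and 2 and has at most $\sigma-1$ switches. It can be completed by either of these modes. The midpoint of the two completions has error at most $d/2<\theta$. So all such nodes are inner nodes. Their number is at least $\sum_{1\le d<2\theta}\binom{d-1}{\sigma-1}$, which is of order $n^\sigma$. □

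### 3.2 Arbitrary branching order

We first give one construction for all relative tolerances, including zero. It does not require an equidistant grid.

**Proposition 4.** *Let the grid be arbitrary, let $\varepsilon\in[0,1)$, and put $\rho=\min\{n,1/\varepsilon\}$, with $\rho=n$ for $\varepsilon=0$. Some SOS1 branching tree certifies $(1-\varepsilon)\eta^*$ and has size at most*
$$C\,n^{\lfloor\sigma/2\rfloor}\rho^{\lceil\sigma/2\rceil-1},$$
*where $C$ depends only on $m$ and $\sigma$.*

*Proof.* We pass to a coarser grid, enumerate all switches but the last one on it, and count the nodes that survive. We may assume $\eta^*>0$.

*The coarse grid.* Put $\delta=\varepsilon\eta^*/\sigma$ and divide the steps into *blocks* from left to right. A block consists of one step, its *sample*, and as many subsequent steps as fit into a total length $\delta$. The starting times of blocks $i$ and $i+2$ differ by more than $\delta$. For $\delta>0$, an interval of length $L$ thus contains at most $2L/\delta+2$ starting times.

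Let $\bar y$ be the control that keeps the value of $y$ at each sample throughout its block. If $p\in\Omega$, then $\bar p\in\Omega$, and the two controls differ only in blocks within which $p$ switches. By linearity,
$$\|\bar y-y\|\le\sigma\delta\qquad\text{for all }y\in\operatorname{conv}\Omega. \tag{2}$$
This is the estimate underlying [3, Theorem 3.1].

We branch only on samples. Let $\bar z(v)$ be the bound (1) formed with those members of $\Omega(v)$ that are constant on blocks. By (2) we have $z(v)\ge\bar z(v)-\varepsilon\eta^*$. It suffices to achieve $\bar z(v)\ge\eta^*$ at all leaves.

*The tree.* Branch on the samples in chronological order. A node of depth $d\ge1$ determines a blockwise constant control on $[0,\tau]$, where $\tau$ is the end of block $d$. If its error on $[0,\tau]$ is at least $\eta^*$, the node is a leaf. Otherwise we continue until the control has $\sigma-1$ switches.

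At that point, let $a$ be the current mode and let $N>d$ be the total number of blocks. Branch on the sample of block $N$. For mode $a$ only one blockwise constant completion remains, so $\bar z\ge\eta^*$. For a mode $b\ne a$ the completions are $p^{d+1},\dots,p^N$, where $p^i$ switches to $b$ at the start of block $i$.

Every signed error $\pm e_k(p^i,t)$ is monotone in $i$, and for each $i$ one of them is at least $\eta^*$. Let $i^*$ be the largest $i$ for which this holds for a nonincreasing signed error, and put $i^*=d$ if there is none. Then a single signed error is at least $\eta^*$ for all $i\le i^*$. A single nondecreasing one, chosen for $i^*+1$, is at least $\eta^*$ for all $i>i^*$. These inequalities extend to the convex hulls of the two groups. If both groups are nonempty, branching on the sample of block $i^*$ separates them. The last switch thus costs at most $m^2$ leaves.

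*Counting.* It remains to count the blockwise constant controls $p$ on intervals $[0,\tau]$ with error below $\eta^*$ and at most $\sigma-2$ switches. There are none for $\sigma=1$, so let $\sigma\ge2$.

Fix $\tau$ and an optimal control $p^*$. Call $0$, $\tau$ and the switching times of $p^*$ in $(0,\tau)$ *anchors*. Sort the anchors together with the switching times of $p$. Split this list into *clusters* wherever two consecutive points are at least $4\eta^*$ apart.

Between two clusters, $p$ and $p^*$ are constant. They must agree there, because $|P_k-P_k^*|<2\eta^*$ on $[0,\tau]$. Consequently $p$ has the same mode before and after a cluster without an anchor, and such a cluster contains at least two switches. The number $f$ of these clusters is at most $\lfloor\sigma/2\rfloor-1$.

There are at most $n$ choices for $\tau$ and for the first switch of each cluster without an anchor. Every other switch lies within $4\sigma\eta^*$ of an anchor or of such a first switch, which leaves $O(\rho)$ choices for it. The modes contribute a constant factor. We obtain $O(n^{1+f}\rho^{\sigma-2-f})$ controls, with constants independent of $\varepsilon$. Since $\rho\le n$, this is largest for $f=\lfloor\sigma/2\rfloor-1$. □

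The exponent of $n$ is optimal both for $\varepsilon=0$ and for fixed $\varepsilon>0$.

**Theorem 5.** *For an absolute tolerance $0\le\gamma<\frac12$, the worst-case size is $\Theta(n^{\sigma-1})$, for SOS1 branching as well as for variable branching.*

*Proof.* The upper bound is Proposition 4 with $\varepsilon=0$.

For the lower bound, let $H=\lfloor n/(2\sigma+4)\rfloor\ge1$. Let $q$ be a binary control with $\sigma+2$ runs that alternate between modes 1 and 2. The last run has mode 2 and length $2H-1$, and all others have length at least $2H$.

A binary control with error below $H$ has error at most $H-1$. It must therefore agree with $q$ somewhere in every run of $q$, which takes $\sigma+1$ switches. Hence $\eta^*\ge H$.

For $x\in\mathbb Z_{\ge0}^\sigma$ with $|x|:=\sum_i x_i\le H$, we obtain $p^x\in\Omega$ from $q$ as follows. Activate mode 1 on the last run. For $i=1,\dots,\sigma$, move the $i$-th switch by $x_i$ steps into the adjacent run of mode 1. The error $e_1=-e_2$ then decreases from $0$ to $-|x|$, and on the last run it increases to $2H-1-|x|$.

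Suppose that a leaf $v$ contains $p^x$ and $p^{x'}$, where $x\ne x'$ and $|x|=|x'|=H$. Choose $i$ with $x_i>x_i'$, and let $x''$ arise from $x$ by decreasing $x_i$ by one. The control $p^{x''}$ differs from $p^x$ in one step, and there it agrees with $p^{x'}$. So it also belongs to $\Omega(v)$. The midpoint of $p^x$ and $p^{x''}$ has error $H-\frac12<\eta^*-\gamma$, a contradiction. The tree therefore has at least $\binom{H+\sigma-1}{\sigma-1}$ leaves. □

**Theorem 6.** *For every fixed relative or absolute tolerance, the worst-case size of variable branching trees is at least $c\,n^{\lfloor\sigma/2\rfloor}$ for some $c>0$. For a fixed relative tolerance $\varepsilon\in(0,1)$, the worst-case size is $\Theta(n^{\lfloor\sigma/2\rfloor})$ for both kinds of branching.*

*Proof.* By Proposition 4, only the lower bound is needed. We may assume $\kappa:=\lfloor\sigma/2\rfloor\ge1$.

Let $M$ be a positive integer and $n\ge2M^2$. Put $q_2=M/n$ and $q_1=1-M/n$ in all steps. On every run of a binary control, $e_2$ has a constant slope of absolute value at least $M/n$. Hence $\eta^*\ge M/(2\sigma+2)$. We fix $M$, independently of $n$, so large that $\theta>\kappa+1$.

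Walk down a certifying tree, keeping only controls with modes 1 and 2. A branching on a mode $k\ge3$, or on a step that is already decided, has one consistent child, which we follow. Every other branching *decides* a step, for mode 1 in one child and for mode 2 in the other.

Let $v$ be reached after at most $d:=\lfloor n/M^2\rfloor-1$ decisions, at most $\kappa-1$ of them for mode 2. Divide the horizon into $M$ segments at the times $\lfloor in/M\rfloor$. Each segment has at least $(d+1)M$ steps, so it contains $M$ consecutive undecided steps.

Let $p^i$ use mode 2 on these $M$ steps of segment $i$ and on the steps decided for mode 2, and let it use mode 1 elsewhere. It has at most $2\kappa$ switches and belongs to $\Omega(v)$. For the average $y$ of $p^1,\dots,p^M$ and a time $t$ in segment $i$, we have
$$i-1\le Y_2(t)\le i+\kappa-1,\qquad i-\tfrac32\le Q_2(t)\le i.$$
Thus $z(v)\le\kappa+1<\theta$, and $v$ is not a leaf.

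Every such sequence of decisions therefore leads to its own inner node, at which the next decision is made. The number of these nodes is at least $\sum_{i=0}^d\binom{i}{\kappa-1}=\binom{d+1}{\kappa}$. □

### 3.3 Absolute tolerance with two modes

For $m=2$, the restriction $\gamma<\frac12$ in Theorem 5 is sharp as soon as $\sigma\ge3$. In this subsection we describe a control by its first component and omit the mode index.

**Lemma 7.** *Let $m=2$, $\eta^*>\frac12$ and $b_1\in\{0,1\}$, and put $b_{i+1}=1-b_i$. There are consecutive, disjoint, nonempty intervals of steps $I_1,\dots,I_{\sigma+1}$ with the following property. Every binary control $r$ that equals $b_i$ throughout some $I_i$ has $\|r-q\|\ge\eta^*$.*

*Proof.* We use the principle of maximum dwell rounding [12]. Construct $g$ step by step, starting with the current value $b_1$. Keep the current value unless this would produce an error of absolute value at least $\eta^*$ at the end of the step. In that case, flip the value for this step and continue with the new value.

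If the value 1 is rejected, the error obtained with the value 0 is at least $\eta^*-1>-\eta^*$, and it does not exceed the previous error. The other case is symmetric. Hence $\|g-q\|<\eta^*$, so there are at least $\sigma+1$ flips. Let them occur in steps $j_1<j_2<\cdots$. Put $j_0=-1$ and $I_i=\{j_{i-1}+1,\dots,j_i\}$.

Suppose that $\|r-q\|<\eta^*$ and that $r=b_i$ on $I_i$. By symmetry, let $b_i=1$. We claim that $R(u)\ge G(u)$ at time $u=j_{i-1}+1$. For $i=1$, both sides vanish. For $i>1$, the preceding flip occurred because $G(u)-1-Q(u)\le-\eta^*$, and the claim follows by integrality.

Consequently $R(j_i+1)\ge G(u)+|I_i|$. The right-hand side is the value that was rejected as too large in step $j_i$, a contradiction. □

**Theorem 8.** *For $m=2$ and a fixed absolute tolerance $\gamma$, the worst-case size is $\Theta(n^{\sigma-1})$ if $\gamma<\frac12$, and $\Theta(n^{\lfloor\sigma/2\rfloor})$ if $\gamma\ge\frac12$.*

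*Proof.* By Theorems 5 and 6, it remains to give a tree for $\gamma=\frac12$. We may assume $\eta^*>\frac12$.

Ask for $p_0$ and take the intervals of Lemma 7 for $b_1=p_0$. Ask for the first and last step of every $I_i$. Then go through the intervals $I_i$ whose two end steps have the value $b_i$. Read each of them from left to right until the value $1-b_i$ is found. Stop as soon as an interval has been read completely without finding it.

The procedure always stops in this way. Otherwise $p$ would take the value $1-b_i$ in every $I_i$ and would have at least $\sigma+1$ switches. Each successful search exhibits two switches inside its interval. A record is therefore determined by at most $2\sigma+3$ binary values and $\lfloor\sigma/2\rfloor$ positions.

At a leaf $v$, every $y\in\operatorname{conv}\Omega(v)$ equals $b_i$ throughout some $I_i$. So does its rounding $r$ from Lemma 1. Lemma 7 gives $\eta^*\le\|r-q\|\le\|y-q\|+\frac12$. □

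**Remark 9.** Each of these leaves is pruned because of a single interval, which may lie in the interior of the horizon. Such intervals play the role of the interior phases in [9, Proposition 4]. The forward order is designed to avoid relying on them. Here they save the work of locating all earlier switches.

### 3.4 Absolute tolerance with multiple modes

For more modes we construct leaves in which the switching limit can be dropped and restored afterwards at no loss.

Fix a threshold $\eta>0$. For a binary control $p$ and an integer time $t$, define the $2m$ *slacks*
$$S_k^+(p,t)=\lceil Q_k(t)+\eta\rceil-1-P_k(t),\qquad S_k^-(p,t)=P_k(t)-\lfloor Q_k(t)-\eta\rfloor-1.$$
We have $\|p-q\|<\eta$ if and only if all slacks are nonnegative at all grid points.

Each slack has the form $\pm(B(t)-P_k(t))$, where $B$ does not depend on $p$ and both $B$ and $P_k$ have increments in $\{0,1\}$. Hence a slack changes by at most one per step. It is monotone on every interval on which $B$ or $P_k$ has constant increments.

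Algorithm 1 samples the control about every $\sqrt n$ steps, and additionally where a slack is small and changing. Between samples it searches for modes that have been missed. It does not try to locate a switch between two modes that it has already seen.

**Algorithm 1** Adaptive sampling

**Require:** Relaxed control $q$, threshold $\eta$, access to the variables of $p\in\Omega$.

1. Set $s=\lceil\sqrt n\rceil$ and $j=0$. Ask for the mode of step $0$. This step is a *sample* and is *known*.
2. While $j<n-1$, perform the following *pass*.
   - (a) Let $\hat p$ keep the mode of each sample until the next sample, and the mode of step $j$ until the end. Call a step $i>j$ *critical* if some slack $S$ satisfies
   $$S(\hat p,i+1)\ne S(\hat p,i)\quad\text{and}\quad|S(\hat p,i)|\le(\sigma+1)s.$$
   - (b) Let $j'$ be the first step after $j$ that is critical, is a multiple of $s$, or equals $n-1$. Ask for its mode. It becomes a sample and is known.
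   - (c) For an unknown step $i$ with $j<i<j'$, let $a$ and $b$ be the modes of the nearest known steps on its two sides. As long as some variable $p_{k,i}$ with $k\notin\{a,b\}$ has not been asked for, ask for the lexicographically first one. If the answer is 1, step $i$ becomes known.
   - (d) Set $j\leftarrow j'$.

**Lemma 10.** *Algorithm 1 has $O(n^{\sigma/2})$ records on $\Omega$, uniformly in $\eta$.*

*Proof.* An *event* is a sample whose mode differs from that of the previous sample, or an answer 1 in (c). A record is determined by the initial mode and by the steps and modes of its events.

Let $V\le\sigma$ be the number of mode changes along the known steps. Every event increases $V$. An event in (c) with $a=b$ increases it by two. Given the events so far, there are three possibilities for the next one.

1. *It is a sample.* Until it occurs, all further passes use the same $\hat p$, which is constant after the current sample. Each slack of $\hat p$ is monotone there and makes at most $2(\sigma+1)s+1$ steps critical. Including the multiples of $s$ and the last step, there are $O(s)$ candidates.
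2. *It occurs in (c), in the same pass as the previous event.* Consecutive samples are at most $s$ steps apart, so there are at most $ms$ candidates.
3. *It occurs in (c) and is the first event of its pass.* There are at most $mn\le ms^2$ candidates. In this case $a=b$, so $V$ increases by two.

Let $K(i)$ be the largest number of continuations of an event list when $V$ may still increase by $i$. Put $K(i)=0$ for $i<0$. For a constant $C$ we obtain
$$K(i)\le1+Cs\,K(i-1)+ms^2K(i-2).$$
Induction gives $K(\sigma)=O(s^\sigma)$. □

A *window* of a record is a maximal interval of unknown steps. A binary control, with any number of switches, is *compatible* with the record if it has the recorded modes at the known steps and uses in each window only the modes of the two adjacent known steps. By (c), every $p\in\Omega$ is compatible with its own record.

**Lemma 11.** *Let $r$ be compatible with the record of a member of $\Omega$, and let $\|r-q\|<\eta$. In each window, sort the steps of $r$ so that those with the mode of the left adjacent step come first. The resulting control $p$ belongs to $\Omega$ and satisfies $\|p-q\|<\eta$.*

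*Proof.* The number of switches of $p$ equals the number of mode changes along the known steps. Hence $p\in\Omega$. Sorting changes the integrals only in the interior of windows. All slacks of $p$ are therefore nonnegative outside the windows and at both ends of each window.

Consider a window between consecutive samples $j$ and $j'$. Let $\hat p$ be the control used in this pass, and let $S$ be a slack. The controls $p$ and $\hat p$ agree at all samples up to $j$. Samples are at most $s$ steps apart, and $p$ has at most $\sigma$ switches. So the two controls differ in at most $\sigma s$ steps before $j'$, and
$$|S(p,t)-S(\hat p,t)|\le\sigma s\qquad\text{for }t\le j'. \tag{3}$$

Suppose first that $S(\hat p,\cdot)$ is constant on the time interval $[j+1,j']$. Since $\hat p$ is constant there, $B$ has constant increments. Thus $S(p,\cdot)$ is monotone on this interval. It is nonnegative at both ends of the window, and hence throughout the window.

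Otherwise $S(\hat p,i+1)\ne S(\hat p,i)$ for some $j<i<j'$. Step $i$ is not critical, so $|S(\hat p,i)|>(\sigma+1)s$. By (3), $|S(p,i)|>s$. A slack changes by at most one per step, so $S(p,\cdot)$ has constant sign on $[j+1,j']$. It is nonnegative at the start of the window, and hence throughout the window. □

**Theorem 12.** *For every fixed $m\ge2$ and absolute tolerance $\gamma\ge1$, the worst-case size of variable branching trees is $O(n^{\sigma/2})$. For even $\sigma$ and fixed $\gamma$ it is $\Theta(n^{\sigma/2})$.*

*Proof.* We may assume $\eta^*>0$. Take the tree of Algorithm 1 for $\eta=\eta^*$. Lemma 10 bounds its size.

Let $v$ be a leaf and $y\in\operatorname{conv}\Omega(v)$. The rounding $r$ from Lemma 1 vanishes wherever $y$ does, so it is compatible with the record of $v$. If its error were below $\eta^*$, Lemma 11 would give a member of $\Omega$ with error below $\eta^*$. Hence $\eta^*\le\|r-q\|<\|y-q\|+1$. The lower bound follows from Theorem 6. □

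The tolerance enters only through the rounding of $y$. It can be avoided by searching for $r$ directly.

**Corollary 13.** *For fixed $m$ and $\sigma$, the CIAP on an equidistant grid with rational $q$ can be solved exactly with $O(n^{\sigma/2}\log n)$ flow computations in networks with $O(mn)$ arcs. The total running time is $O(n^{\sigma/2})$ times a polynomial in the input size whose degree depends on neither $m$ nor $\sigma$.*

*Proof.* To decide whether $\eta^*<\eta$, enumerate the records of Algorithm 1. Each has at most $mn$ questions, and whether an answer is possible is a path problem in the network of Section 2.2.

For each record, use Lemma 1 to search for a compatible control with nonnegative slacks. If $\eta^*<\eta$, the search succeeds for the record of an optimal control. Conversely, Lemma 11 turns any control that is found into a member of $\Omega$ with error below $\eta$.

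The error of every binary control is one of the $O(mn^2)$ numbers $|i-Q_k(t)|$ with $i,t\in\{0,\dots,n\}$. Add $n+1$ to this list. Bisection finds the smallest entry $\eta$ with $\eta^*<\eta$, and the control obtained for it is optimal. □

Step (c) excludes a mode from a step without deciding which mode is active there. SOS1 branching cannot do this, and the difference affects the exponent.

**Proposition 14.** *For $m\ge5$ and every fixed absolute tolerance $\gamma$, the worst-case size of SOS1 branching trees is $\Theta(n^{\sigma-1})$.*

*Proof.* Proposition 4 gives the upper bound, and Theorem 6 gives the lower bound for $\sigma\le2$. Let $\sigma\ge3$ and let $n$ be large.

Divide the horizon into $\sigma$ segments. Label the last one by mode 3 and the others alternately by modes 1 and 2. Give each label about $n/3$ steps, divided evenly among its segments. Then each segment has at least $n/(2\sigma)$ steps, and each label covers at most $2n/5$ steps. In every step put $q_4=q_5=1/(8\sigma)$ and assign the remaining weight to the label. Let $H=n/(8\sigma)$.

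A binary control with error below $H$ must use modes 4 and 5. It must also use the label of each segment within that segment, because the label has weight at least $2H$ there. This takes at least $\sigma+2$ runs. Hence $\eta^*\ge H$.

Put $w=\lfloor2\gamma\rfloor+1$. Let $p^x$ follow the labels, with its $i$-th switch delayed by $x_i$ steps. Here $x_1,\dots,x_{\sigma-1}$ are multiples of $w$ in $[0,H/(10\sigma)]$. Without delays, the errors of modes 1, 2 and 3 lie in $[0,0.8H]$. With delays, they are at most $0.9H$ in absolute value.

Suppose that a leaf $v$ contains $p^x$ and $p^{x'}$ with $x_i<x'_i$. These controls differ in the $w$ steps after the $i$-th switch of $p^x$. As the tree uses SOS1 branching, no variable of these steps is fixed at $v$. Modify $p^x$ by activating mode 4 in these steps, or alternatively mode 5. Each modification adds one switch, so both belong to $\Omega(v)$. Let $y$ be their midpoint.

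The errors of $y$ in modes 1, 2 and 3 are at most $0.9H+w$ in absolute value. Its errors in modes 4 and 5 are at most $w/2$. The modified steps end before time $n-n/(4\sigma)$. Until they end, these two errors are at least $-H+H/(4\sigma)$, and afterwards they are at least $-H+w/2$. For large $n$ this gives
$$z(v)\le H-w/2<\eta^*-\gamma,$$
a contradiction. So the $\Theta(n^{\sigma-1})$ controls $p^x$ lie in different leaves. □

### 3.5 Branching on sums

In the proof of Theorem 6, the relaxation averages short runs at different positions. Branching on sums of variables, which is known to help for knapsack problems [13], can prevent this.

In this subsection a branching selects a sum of variables and a positive integer $M$. Its children require the sum to equal $0,1,\dots,M-1$, respectively, or to be at least $M$. We bound a node by minimizing $\|y-q\|$ over all $y\in\operatorname{conv}\Omega$ that satisfy its branching constraints. This is again a linear program of polynomial size.

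**Theorem 15.** *For a fixed relative tolerance $\varepsilon\in(0,1)$ and an equidistant grid, branching on sums yields a certifying tree whose size is bounded in terms of $m$, $\sigma$ and $\varepsilon$ alone.*

*Proof.* We may assume $\eta^*>0$. Put $\delta=\varepsilon\eta^*/(\sigma+1)$ and $M=\lceil2(\sigma+1)/\varepsilon\rceil$. Form blocks for this $\delta$ as in Proposition 4. All blocks except possibly the last have $h=\lfloor\delta\rfloor+1$ steps.

*The sums.* On a run of an optimal control $p^*$ with mode $a$, the integral of $1-q_a$ is at most $2\eta^*$. Mark the first block, the last block, and every block in which a new run of $p^*$ begins. Within each run, proceed from left to right and mark a block whenever it would raise the integral of $1-q_a$ since the last marked block above $\delta$. This marks $O(1)$ blocks. Every maximal stretch $J$ of unmarked blocks now has a mode $a$ with
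$$\int_J(1-q_a)\le\delta. \tag{4}$$

Branch on all variables of the marked samples. Divide the blocks of each stretch into *classes* according to their index modulo $M$. For every class and every $k\ne a$, branch on the sum of $p_{k,j}$ over the samples $j$ of the class, with the above value of $M$. The tree has size $O(1)$.

Suppose that some $y\in\operatorname{conv}\Omega$ satisfies the constraints of a leaf and has $\|y-q\|<(1-\varepsilon)\eta^*$. By (2), $\|\bar y-q\|<\eta^*-\delta$. Together with (4), this shows that the class sums of a stretch add up to less than $2\eta^*/h<M$. In particular, all of them are integers. We construct $p\in\Omega$ with error below $\eta^*$, which is impossible.

*The construction.* On marked blocks, and on stretches with at most $M$ blocks, $\bar y$ is binary and we take $p=\bar y$. On any other stretch $J$, all $M$ classes are nonempty, and in one of them all sums vanish. We call the blocks of this class *pure*; on them $\bar y_a=1$.

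Let $b$ and $b'$ be the modes of the marked blocks to the left and right of $J$. The integral of each $\bar y_k$ over $J$ is an integer multiple of $h$. On $J$, let $p$ use each mode with a positive integral in one piece of that length. Place $b$ first if it occurs, and place $b'$ last if it occurs and differs from $b$.

*The switches.* From the left marked block to the right one, $p$ enters each mode at most once. We show that whenever it enters $k$, the increases of $\bar y_k$ over the same blocks add up to at least one.

- Let $k\ne b$ and $k\in\{a,b'\}$. Then $\bar y_k$ starts at 0 and reaches 1.
- Let $k\notin\{a,b,b'\}$. Then $\bar y_k$ has sum at least one on some class. It vanishes on the left marked block, and any two blocks of this class are separated by a pure block. The increases therefore add up to at least the class sum.
- Let $k=b=b'\ne a$. Then $\bar y_k$ rises from 0 on a pure block to 1 on the right marked block.
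- Let $k=b=b'=a$. Then another mode occurs on $J$, so $1-\bar y_a$ has sum at least one on some class. After each block of this class, and before the next one, $\bar y_a$ returns to 1 on a pure block or on the right marked block.

These cases are exhaustive, because $p$ can enter $b$ only if $b=b'$. The function $\sum_{k,j}\max\{0,y_{k,j+1}-y_{k,j}\}$ is convex and counts the switches of a binary control. Its value at $\bar y\in\operatorname{conv}\Omega$ is at most $\sigma$. Hence $p\in\Omega$.

*The error.* The controls $p$ and $\bar y$ have the same errors on all marked blocks. On a stretch, the functions $P_k$ for $k\ne a$ and $t-P_a(t)$ are nondecreasing. By (4), the corresponding functions $Q_k$ and $t-Q_a(t)$ vary by at most $\delta$. Inside the stretch, $|e_k(p,\cdot)|$ thus exceeds the larger of its two end values by at most $\delta$. We obtain $\|p-q\|\le\|\bar y-q\|+\delta<\eta^*$. □

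## 4 Conclusions

We studied how the branching trees of the CIAP with a fixed switching limit grow with the number of equidistant time steps. Forward branching has worst-case exponent $\sigma$, and neither the true Lagrangian bound nor a fixed tolerance changes this. A free branching order alone lowers the exponent by exactly one. Combined with a positive relative tolerance, it gives the exponent $\lfloor\sigma/2\rfloor$.

With variable branching, a tolerance of one time step already gives an exponent of at most $\sigma/2$, and flow computations at the leaves recover the exact optimum. For two modes the exponent changes from $\sigma-1$ to $\lfloor\sigma/2\rfloor$ at precisely half a time step. For a positive relative tolerance, branching on sums removes the dependence on the grid.

Some cases with an absolute tolerance and $m\ge3$ remain open. For variable branching and odd $\sigma$, our bounds differ by a factor $\sqrt n$. We have not determined the exponent of variable branching for $\frac12\le\gamma<1$, nor that of SOS1 branching for $m\in\{3,4\}$ and $\gamma\ge\frac12$.

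All results are worst-case statements for large $n$, and our constants grow at least exponentially with $\sigma$. We have not tested the branching rules numerically.
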